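# A short proof of the phase diagram of dense Hopfield networks on the Nishimori line

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hopfield network with $p$-body interactions can infer a hidden pattern from examples produced by a teacher network. Thériault and Tantari predicted how much data this takes on the Nishimori line. They also argued that the same threshold separates the paramagnetic and spin-glass phases of a network storing random memories. We prove both statements for every $p\ge3$, odd or even, by estimating the effect of a single example. A concentration bound and Jensen's inequality show that the two transitions coincide. Exchanging the examples one at a time for random fields gives the replica-symmetric free entropy and the critical load.

## 1 Introduction

The Hopfield model stores binary patterns in pairwise couplings [2]. Its dense version uses $p$-body couplings and stores of order $N^{p-1}$ patterns on $N$ neurons [3, 4]. The same Hamiltonian describes two problems. In the *direct model*, the stored patterns are independent and uniform. In the *inverse model*, they are noisy examples of a teacher pattern, and the Gibbs measure describes a student who tries to recover that pattern. The student is on the *Nishimori line* when it uses the teacher's temperature and interaction order.

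Following work on $p=2$ [5], Thériault and Tantari [1] derived the phase diagram of the inverse model for $p\geq3$. Their central result concerns the Nishimori line at temperatures where a single example has no macroscopic overlap with the teacher pattern. There, the replica-symmetric (RS) free entropy is exact, and the student starts to retrieve the pattern precisely when the direct model becomes a spin glass. Their derivation uses replicas, and we know of no earlier rigorous proof.

Here we give an elementary one. Apart from standard inequalities for independent random variables, it is self-contained. In Section 2, we review the closest results and the ideas we borrow. In Section 3, we state the theorem and three lemmas. In Section 4.1, we compare the two models. In Sections 4.2 and 4.3, we compute the free entropy and the critical load. In Sections 4.4 and 4.5, we determine the order parameters and complete the phase diagram. The lemmas are proved in the appendices.

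## 2 Overview of earlier results

In [1], the free entropy is evaluated under the RS ansatz. The transitions are then matched through contiguity in one direction and through replicated partition functions in the other. A likelihood ratio of size $e^{o(N)}$ does not by itself imply contiguity, and our argument does not use it.

Bovier and Niederhauser [6] studied the direct model rigorously for even $p\ge4$. They bounded its critical temperature from both sides and related its energy to the overlap. They left open whether the overlap stays positive at all temperatures below the transition. The free entropy of the direct model with $p=2$ was recently found in [7].

More is known for the Gaussian analogue of the inverse model, the spiked tensor. Its RS formula was proved by Lesieur et al. [8] with pinning and the Aizenman–Sims–Starr cavity scheme, and by Barbier and Macris [9] with adaptive interpolation. Chen [10] identified its detection threshold with the critical point of the $p$-spin glass, using the Parisi formula. El Alaoui and Krzakala [11] found a short proof of the RS formula for even $p$. Applying these results to Hopfield networks would require a universality theorem in addition. Our proof needs no Gaussian tensor, Parisi formula, cavity computation in $N$ or a priori concentration of the overlap.

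Several of its ideas come from elsewhere.

- Section 4.2 follows the plan of [11]: Guerra's interpolation [12, 13] gives a lower bound, and the same interpolation at fixed overlap with the teacher gives an upper bound. We carry it out by Lindeberg replacement, as in [14].
- Comparing planted and uniform disorder through concentration goes back to random constraint satisfaction [15, 16]. Section 4.1 does it with the usual proof of a transportation inequality [17, Chapter 8].
- Revealing a few spins is due to Montanari [18] and is used for odd $p$ in [8]. A comparison related to our bound (12) appears in [19].
- In the Gaussian model, Pei [20] also combines Guerra-type bounds with counting configurations by magnetization.

What we add is the single-example estimates, the two short arguments in Section 4.2 that cover odd $p$, and the overlap inequality (15).

## 3 Teacher-student setting

### 3.1 Direct and inverse models

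Fix $p\ge3$, a load $\alpha>0$ and an inverse temperature $\beta=1/T>0$. Set

$$M=\lfloor \alpha N^{p-1}/p!\rfloor,\qquad t=\alpha\beta^2,\qquad \epsilon=N^{1-p/2}.$$

For $x\in\{-1,1\}^N$, let

$$m(x)=\frac1N\sum_i x_i,\qquad X(x)=\frac{p!}{N^{p-1}}\sum_{i_1<\dots<i_p}x_{i_1}\cdots x_{i_p}.$$

Products of configurations are taken coordinatewise. In both models we call the stored patterns *examples* and write them $\sigma^1,\dots,\sigma^M$. For a nonempty set $A$ of configurations, define

$$Z_A=\sum_{\xi\in A}\exp\Big(\beta\sum_{a=1}^M X(\xi\sigma^a)\Big).$$

We write $Z$ when $A$ is the whole cube, $\langle\cdot\rangle$ for the Gibbs average, and $\xi^1,\xi^2$ for independent Gibbs samples.

In the direct model, whose law is $\mathbb Q$, the examples are independent and uniform. In the inverse model, whose law is $\mathbb P$, the teacher pattern $\xi^*$ is uniform. Given $\xi^*$, the examples are independent, with density $e^{\beta X(\xi^*\sigma)}/z$ relative to the uniform law. The normalization $z$ does not depend on $\xi^*$. We call this conditional law $\mathbb P_{\xi^*}$. The free entropies and overlaps are

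$$f_N^{\rm dir}=\tfrac1N\mathbb E_{\mathbb Q}\log Z,\qquad f_N^{\rm inv}=\tfrac1N\mathbb E_{\mathbb P}\log Z,\qquad R_{12}=m(\xi^1\xi^2),\qquad R_{1*}=m(\xi^1\xi^*).$$

Three facts follow from the definitions.

- **Likelihood ratio.** The examples of the inverse model have density $L=Z/(2^Nz^M)$ relative to $\mathbb Q$.
- **Gauge symmetry.** Multiplying all examples by the same configuration $\tau$ preserves $Z$ and sends $\mathbb P_{\xi^*}$ to $\mathbb P_{\tau\xi^*}$. A function of the examples that is invariant under these maps therefore has the same law under every $\mathbb P_{\xi^*}$ and under $\mathbb P$.
- **Nishimori identity.** Under $\mathbb P$, the Gibbs measure is the posterior law of $\xi^*$. Hence $\xi^*$ can be exchanged with a Gibbs sample without changing the joint law with the data. The same holds for the posterior given any other observations.

### 3.2 Main result

Let $I(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)$. A network with one pattern orders at

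$$\beta_{\rm crit}=1/T_{\rm crit}=\inf_{0<x\le1}I(x)/x^p .$$

With $g$ a standard Gaussian variable, define

$$\psi(h)=\mathbb E\log\cosh(h+\sqrt h\,g)-\frac h2,\qquad \Phi(q)=\psi(tpq^{p-1})-\frac{p-1}2\,tq^p .$$

Let $\Phi^*$ be the maximum of $\Phi$ on $[0,1]$, and $\mathcal M$ the set of maximizers. The paramagnetic free entropy is $f_0=\log2+t/2$. The function $f_0+\Phi(q)$ is the RS functional of [1, Section 3.1] with $\beta^*=\beta$, $m=0$, $q^*=q$ and $r^*=r=pq^{p-1}$. Finally, let

$$t_c=\inf_{h>0}\ \frac hp\left(\frac{(p-1)h}{2p\,\psi(h)}\right)^{p-1}.\tag{1}$$

**Theorem.** *Let $p\ge3$, $\alpha>0$ and $T>T_{\rm crit}$.*

1. *The RS formula is exact: $f_N^{\rm inv}\to f_0+\Phi^*$. In the inverse model, for every $\delta>0$, the overlaps $R_{1*}$ and $R_{12}$ lie within $\delta$ of $\mathcal M$ except with probability exponentially small in $N$. For even $p$, this refers to their absolute values.*
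2. *The transitions coincide. If $t\le t_c$, both free entropies converge to $f_0$. If $t>t_c$, then*
$$\limsup f_N^{\rm dir}<f_0<\lim f_N^{\rm inv}.$$
3. *If $t<t_c$, then $\mathcal M=\{0\}$, and $R_{12}\to0$ in probability in both models. If $t>t_c$, then $0\notin\mathcal M$ and $\liminf\mathbb E_{\mathbb Q}\langle R_{12}^p\rangle>0$. For every $t$, $\max_a|m(\xi^1\sigma^a)|\to0$ in probability in both models.*

Probabilities refer jointly to the examples and the Gibbs samples. In the terminology of [1], both models are paramagnetic when $\alpha<t_cT^2$. When $\alpha>t_cT^2$, the inverse model is in the global retrieval phase and the direct model is a spin glass.

### 3.3 The effect of one example

We assume $\beta<\beta_{\rm crit}$ everywhere except in Section 4.5. Positive constants $C,c$ may change from line to line and never depend on $N$ or $A$. For a single example $\sigma$, write $X_\xi=X(\xi\sigma)$.

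**Lemma 1 (moments).** *We have $|X-Nm^p|\le\binom p2$. For uniform $\sigma$ and every integer $n\geq0$,*

$$\mathbb E X_\xi=0,\qquad \mathbb E X_\xi X_{\xi'}=p!\,\epsilon^2\big(m(\xi\xi')^p+O(1/N)\big),\qquad \mathbb E|X_\xi|^ne^{\beta|X_\xi|}\le C_n\epsilon^n .$$

*Moreover, there is an integer $k\ge2$ such that every nonnegative function $F$ of one example satisfies $\mathbb E_{\mathbb P_{\xi^*}}F\le C(\mathbb E_{\mathbb Q}F^k)^{1/k}$.*

**Lemma 2 (concentration).** *Under $\mathbb Q$ and under each $\mathbb P_{\xi^*}$, for every fixed nonempty $A$ and $|\lambda|\le1/k$,*

$$\log\mathbb E\,e^{\lambda(\log Z_A-\mathbb E\log Z_A)}\le CN\lambda^2 .$$

*In particular, a deviation of $\log Z_A$ from its mean by $\eta N$ has probability at most $2e^{-c_\eta N}$.*

We will compare an example with a weak Gaussian observation $y=\sqrt{h/M}\,\xi^*+g$, where $g$ is now a standard Gaussian vector. Up to a term independent of $\xi$, its log-likelihood is $W(\xi)=\sqrt{h/M}\;y\cdot\xi$.

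**Lemma 3 (increments).** *Fix $\xi^*$ and let $\langle\cdot\rangle$ be any fixed probability measure on the cube. Uniformly in this measure and in $0\le h\le pt$,*

$$\tfrac MN\,\mathbb E_{\mathbb Q}\log\langle e^{\beta X_\xi}\rangle=\tfrac t2\langle1-R_{12}^p\rangle+o(1),\tag{2}$$

$$\tfrac MN\,\mathbb E_{\mathbb P_{\xi^*}}\log\langle e^{\beta X_\xi}\rangle=t\langle R_{1*}^p\rangle+\tfrac t2\langle1-R_{12}^p\rangle+o(1),\tag{3}$$

$$\tfrac MN\,\mathbb E\log\langle e^{W(\xi)}\rangle=h\langle R_{1*}\rangle+\tfrac h2\langle1-R_{12}\rangle+o(1).\tag{4}$$

*Also, $\frac MN\log z=\frac t2+o(1)$.*

## 4 Results and Discussion

### 4.1 Coincidence of the two transitions

Consider the two relative entropies $K=\mathbb E_{\mathbb P}\log L\ge0$ and $D=-\mathbb E_{\mathbb Q}\log L\ge0$. By the last statement of Lemma 3,

$$f_N^{\rm inv}=f_0+K/N+o(1),\qquad f_N^{\rm dir}=f_0-D/N+o(1).\tag{5}$$

Let $0<\lambda\le1/k$. Jensen's inequality on the left and Lemma 2 on the right give

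$$-(1-\lambda)K\le\log\mathbb E_{\mathbb P}L^{\lambda-1}=\log\mathbb E_{\mathbb Q}L^{\lambda}\le-\lambda D+CN\lambda^2,$$

$$-(1-\lambda)D\le\log\mathbb E_{\mathbb Q}L^{1-\lambda}=\log\mathbb E_{\mathbb P}L^{-\lambda}\le-\lambda K+CN\lambda^2 .$$

In the second line, gauge symmetry lets us apply Lemma 2 under $\mathbb P$. Rearranging,

$$\frac{K+D}N\le\frac{\min(K,D)}{\lambda N}+C\lambda .\tag{6}$$

Since $\lambda$ can be arbitrarily small, $K/N$ tends to zero along a subsequence if and only if $D/N$ does. Thus *one model has the paramagnetic free entropy exactly when the other does.*

Lemmas 1 and 2, and hence (6), also hold for $p=2$. The same conclusion follows in that case, with the annealed free entropy $\frac1N\log\mathbb E_{\mathbb Q}Z$ in place of $f_0$.

### 4.2 Free entropy on the Nishimori line

Expectations in this section refer to the inverse model.

**Interpolation.** Fix $q\in[0,1]$, and set $h=tpq^{p-1}$ and

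$$\theta(x)=x^p-pq^{p-1}x+(p-1)q^p .$$

On $[0,1]$ we have $\theta\ge0$ by convexity. On $[-1,0]$ we have $\theta(x)\ge-|x|^p+(p-1)q^p$. Therefore

$$\theta\ge0\ \text{ on }[-q,1],\qquad \theta\ge-1\ \text{ on }[-1,1].\tag{7}$$

Take $M$ Gaussian observations with independent noises and log-likelihoods $W^1,\dots,W^M$. For a nonempty set $A$ determined by $\xi^*$, let

$$Z_A^j=\sum_{\xi\in A}\exp\Big(\beta\sum_{a\le j}X(\xi\sigma^a)+\sum_{a>j}W^a(\xi)\Big),\qquad 0\le j\le M .$$

Then $Z_A^M=Z_A$, while $Z_A^0$ describes spins in the independent fields $h\xi_i^*+\sqrt h\,g_i$.

The sums $Z^j_A$ and $Z^{j-1}_A$ differ only in the term $a=j$. Let $\langle\cdot\rangle_j$ be the Gibbs average on $A$ with that term omitted. Given $\xi^*$, it is independent of $\sigma^j$ and $W^j$. Apply (3) and (4) to this measure, subtract, and sum over $j$. Using $tx^p-hx=t\theta(x)-(p-1)tq^p$, we get

$$\frac1N\mathbb E\log Z_A=B_A+\frac tM\sum_{j=1}^M\mathbb E\Big\langle\theta(R_{1*})-\frac12\theta(R_{12})\Big\rangle_j+o(1),\tag{8}$$

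$$B_A=\frac1N\mathbb E\log Z_A^0+\frac{t-h}2-\frac{p-1}2\,tq^p .$$

The error is uniform in $A$ and $q$. For the whole cube, $\frac1N\mathbb E\log Z^0_A=\log2+\psi(h)+h/2$, so $B_A=f_0+\Phi(q)$. For every other set, $B_A\le f_0+\Phi(q)$. Both bounds on the free entropy come from (8).

**Upper bound.** Split the cube into the $N+1$ slices $A_x=\{\xi:m(\xi\xi^*)=x\}$. By gauge symmetry we may fix $\xi^*$. For even $p$ we have $Z_{A_{-x}}=Z_{A_x}$, so we only consider $x\ge0$.

If $x\ge1/3$, choose $q=x$. Then $\theta(R_{1*})=0$ on $A_x$. Two points of $A_x$ each differ from $\xi^*$ on a fraction $(1-x)/2$ of the sites, so

$$R_{12}\ge2x-1\ge-q .$$

By (7), the sum in (8) is nonpositive.

If $x<1/3$, choose $q=0$, so that $\theta(u)=u^p$. Then $Z^0_{A_x}=|A_x|\le2^Ne^{-Nx^2/2}$ and $\theta(R_{1*})=x^p\le x^2/3$. Also,

$$\langle R_{12}^p\rangle_j=N^{-p}\sum_{i_1,\dots,i_p}\langle\xi_{i_1}\cdots\xi_{i_p}\rangle_j^2\ge0 .$$

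Together, the two cases give, uniformly in $x$,

$$\frac1N\mathbb E\log Z_{A_x}\le f_0+U(x)+o(1),\qquad U(x)=\begin{cases}\Phi(x),&x\ge1/3,\\ (t/3-1/2)\,x^2,&x<1/3.\end{cases}\tag{9}$$

The crude second case costs nothing. Indeed, $\Phi(0)=0$, and $\log\cosh u\ge u-\log2$ gives

$$\Phi^*\ge\max\{0,\Phi(1)\}\ge\max\{0,\ t/2-\log2\}.\tag{10}$$

If $t<3/2$, then $(t/3-1/2)x^2$ is negative except at $x=0$. If $t\ge3/2$, it is at most $t/3-1/2$, which is less than $t/2-\log2$. So each branch of $U$, on the closure of its domain, is at most $\Phi^*$, with equality only at points of $\mathcal M$.

By Lemma 2 and a union bound, for every $\eta>0$, except with exponentially small probability,

$$\frac1N\log Z_{A_x}\le f_0+U(x)+\eta\ \text{ for all }x,\qquad \Big|\frac1N\log Z-f_N^{\rm inv}\Big|\le\eta .\tag{11}$$

Summing over the slices yields $\limsup f_N^{\rm inv}\le f_0+\Phi^*$.

**Lower bound.** Fix $q\in(0,1]$ and $\ell=\lfloor\sqrt N\rfloor$. Let $A$ consist of the configurations that agree with $\xi^*$ on the first $\ell$ sites. Only $\ell$ of the independent spins in $Z_A^0$ are affected, so $B_A=f_0+\Phi(q)+o(1)$.

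The measure $\langle\cdot\rangle_j$ is the posterior given its $M-1$ observations and these $\ell$ spins. By the Nishimori identity, the $j$-th term of the sum in (8) equals $\frac12\mathbb E\langle\theta(R_{12})\rangle_j$. Let $G$ be the set of pairs with $R_{12}<-q$. We claim that

$$\mathbb E\langle\mathbf 1_G\rangle_j\le(1-q)^{\ell/2}.\tag{12}$$

To prove it, let $\mu$ be the posterior given the $M-1$ observations alone. The first $\ell$ spins divide the cube into $2^\ell$ cells $S$. Given the observations, $\xi^*$ lies in $S$ with probability $\mu(S)$, and then $\langle\cdot\rangle_j$ is $\mu_S=\mu(\cdot\,|S)$. Using $u\le\sqrt u$ on $[0,1]$ and the Cauchy–Schwarz inequality,

$$\mathbb E\langle\mathbf 1_G\rangle_j=\mathbb E\sum_S\mu(S)\,\mu_S^{\otimes2}(G)\le\mathbb E\sum_S\sqrt{\mu^{\otimes2}(G\cap S^2)}\le\Big(2^\ell\,\mathbb E\sum_S\mu^{\otimes2}(G\cap S^2)\Big)^{1/2}.$$

The law $\mathbb E\mu^{\otimes2}$ is invariant under permutations of the sites, and a pair in $G$ agrees on less than a fraction $(1-q)/2$ of them. So the probability that a pair lies in $G$ and agrees on the first $\ell$ sites is at most $((1-q)/2)^\ell$. This proves (12).

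By (7), (8) and (12),

$$f_N^{\rm inv}\ge\tfrac1N\mathbb E\log Z_A\ge f_0+\Phi(q)-o(1).$$

Since $\Phi$ is continuous, $\liminf f_N^{\rm inv}\ge f_0+\Phi^*$.

**Overlaps.** Given $\delta>0$, compactness provides an arbitrarily small $\eta>0$ such that $U(x)\le\Phi^*-4\eta$ whenever $x$ is at distance at least $\delta$ from $\mathcal M$. On the event (11), for large $N$, these slices (and their reflections for even $p$) have total Gibbs weight at most $(N+1)e^{-\eta N}$. This gives the claim for $R_{1*}$, and the Nishimori identity gives it for $R_{12}$. Part 1 of the theorem is proved.

### 4.3 The critical load

For a single spin, the Nishimori identity reads $\mathbb E\tanh(h+\sqrt hg)=\mathbb E\tanh^2(h+\sqrt hg)$. Gaussian integration by parts shows that this common value is $2\psi'(h)$. It lies in $(0,1)$ for $h>0$, so $\psi(h)>0$. With $h=tpq^{p-1}$,

$$\Phi'(q)=\tfrac12tp(p-1)q^{p-2}\big(2\psi'(h)-q\big).$$

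This is negative for $q\ge1$. We may thus maximize $\Phi$ over all $q\ge0$, and every maximizer solves the saddle-point equations of [1]:

$$q=\mathbb E\tanh(h+\sqrt hg)=\mathbb E\tanh^2(h+\sqrt hg),\qquad h=tpq^{p-1}.$$

For $q>0$, write $\Phi(q)=\psi(h)-\frac{p-1}{2p}hq$ and substitute $q=(h/tp)^{1/(p-1)}$. We find that $\Phi(q)$ has the same sign as

$$t-\frac hp\left(\frac{(p-1)h}{2p\,\psi(h)}\right)^{p-1}.$$

Comparing with (1),

$$\Phi^*>0\iff t>t_c,\qquad\text{and}\qquad \mathcal M=\{0\}\ \text{ if }t<t_c.\tag{13}$$

Part 1 and (5) show that $K/N\to\Phi^*$. Part 2 now follows from (5), (6) and (13). The statements about the inverse-model overlaps in part 3 follow from (13) and part 1.

The transition is discontinuous. The bound $\log\cosh u\le u^2/2$ gives $\psi(h)\le h^2/2$, so every nonzero maximizer satisfies $q^{p-2}\ge(p-1)/(tp^2)$. Together with (10), this also shows that $(p-1)/p^2\le t_c\le2\log2$.

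### 4.4 Order parameters of the direct model

**Below the threshold.** Let $t<t_c$ and $G=\{|R_{12}|>\delta\}$. By part 1, $\mathbb E_{\mathbb P}\langle\mathbf 1_G\rangle\le e^{-cN}$ for large $N$. Changing measure on the event $L\ge e^{-cN/2}$ gives

$$\mathbb E_{\mathbb Q}\langle\mathbf 1_G\rangle\le\mathbb Q(L<e^{-cN/2})+e^{-cN/2}.$$

The right side tends to zero by Lemma 2, because $D=o(N)$.

**Above the threshold.** We use the subadditivity of entropy [17, Theorem 4.10]. If $F$ is a positive function of finitely many independent discrete variables and $\mathbb EF=1$, then

$$\mathbb E F\log F\le\sum_a\mathbb E\big[F\log(F/\mathbb E_aF)\big],\tag{14}$$

where $\mathbb E_a$ averages over the $a$-th variable only. In (14), we may replace $\mathbb E_aF$ by any positive $F_a$ of mean one that does not depend on that variable. Indeed, $\log u\le u-1$ gives $\mathbb E[F\log(F_a/\mathbb E_aF)]\le0$.

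Let $L_n$ and $D_n$ denote $L$ and $D$ for $n$ examples. Draw $M+1$ examples from $\mathbb P_{\xi^*}$, which is a product measure. Take $F=1/L_{M+1}$, and let $F_a$ be $1/L_M$ computed without example $a$. For every gauge-invariant $\phi$,

$$\mathbb E_{\mathbb P_{\xi^*}}[F\phi]=\mathbb E_{\mathbb P}[\phi/L_{M+1}]=\mathbb E_{\mathbb Q}\phi .$$

In particular $F$ has mean one, and so does each $F_a$. Inequality (14) becomes $D_{M+1}\le(M+1)(D_{M+1}-D_M)$, which is equivalent to $D_M\le M(D_{M+1}-D_M)$.

The increment is $D_{M+1}-D_M=\log z-\mathbb E_{\mathbb Q}\log\langle e^{\beta X_\xi}\rangle$, where $X_\xi$ uses the new example. By Lemma 3,

$$\frac t2\,\mathbb E_{\mathbb Q}\langle R_{12}^p\rangle\ge\frac DN-o(1).\tag{15}$$

For $t>t_c$, the right side has a positive lower limit by part 2. This also answers the question of [6] in the range $T>T_{\rm crit}$.

**No example is retrieved.** Let $Y=\beta X(\xi\sigma^a)$. In the inverse model, the Nishimori identity lets us replace $\xi$ by $\xi^*$. Lemma 1 and $z\ge1$ then bound the probability of $|Y|>1$ by $C\epsilon^5$.

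In the direct model, let $\langle\cdot\rangle'$ omit example $a$, and put $V=\langle|Y|^5e^{|Y|}\rangle'$. If $V\le1$, Jensen's inequality gives $\langle e^Y\rangle'\ge e^{-1}$, so

$$\langle\mathbf 1_{|Y|>1}\rangle=\frac{\langle\mathbf 1_{|Y|>1}e^Y\rangle'}{\langle e^Y\rangle'}\le eV .$$

This bound is trivial if $V>1$. By Lemma 1, $\mathbb EV\le C\epsilon^5$.

Since $M\epsilon^5\to0$, in both models $|Y|\le1$ holds for all $a$ with probability tending to one. Lemma 1 then gives $\max_a|m(\xi\sigma^a)|^p\le C/N$. This completes the proof of the theorem. ∎

### 4.5 Example retrieval at low temperature

The remaining phase on the Nishimori line needs no free entropy calculation.

**Proposition.** *Let $T<T_{\rm crit}$ and $\alpha>0$. With probability tending to one, the student pattern equals $\xi^*$, up to a global sign if $p$ is even.*

*Proof.* Some $x\in(0,1]$ satisfies $\beta x^p>I(x)$. By Stirling's formula and $X=Nm^p+O(1)$, we have $z\ge e^{2cN}$ for some $c>0$ and large $N$. Writing $m=m(\xi^*\sigma)$, the teacher therefore gives probability $O(e^{-cN})$ to the event $\beta m^p\le c$. So $\mathbb Em^2$ is bounded below by a positive constant, and so is $\mathbb Em$ when $p$ is odd.

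By permutation symmetry, given $\xi^*$,

$$\mathbb E\sigma_1\sigma_i=\xi_1^*\xi_i^*\,\frac{N\mathbb Em^2-1}{N-1}\quad(i\ne1),\qquad \mathbb E\sigma_1=\xi_1^*\,\mathbb Em .$$

By Hoeffding's inequality, majority votes over the examples recover every $\xi_1^*\xi_i^*$, and also $\xi_1^*$ for odd $p$, with probability at least $1-Ne^{-c'M}$. By the Nishimori identity, the same votes agree with the student pattern with the same probability. ∎

## 5 Conclusion

We have proved the equilibrium phase diagram that Thériault and Tantari predicted on the Nishimori line, including the coincidence of the retrieval and spin-glass transitions. For $T>T_{\rm crit}$, both take place at $T=\sqrt{\alpha/t_c}$, with $t_c$ given by (1). The coincidence itself needs only Lemmas 1 and 2, and it does not depend on solving either model.

The theorem does not cover the metastable phase, whose agreement with the dynamical glass transition was observed numerically in [1]. Nor does it address the results of [1] away from the Nishimori line, where our lower bound no longer applies because the Gibbs measure is not a posterior.

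## A Moments of one example

*Proof of Lemma 1.* Let $s=\sum_ix_i$, and let $G_j$ be the sum of $x_{i_1}\cdots x_{i_j}$ over ordered tuples of distinct indices. Then $X=G_p/N^{p-1}$. At most $\binom p2N^{p-1}$ tuples of length $p$ repeat an index, so $|X-Nm^p|\le\binom p2$.

Distinct monomials are orthonormal under the uniform law. Hence $\mathbb EX_\xi=0$ and $\mathbb EX_\xi X_{\xi'}=p!N^{1-p}X(\xi\xi')$, which gives the covariance.

Multiplying $G_j$ by $s$ yields $G_{j+1}=sG_j-j(N-j+1)G_{j-1}$. By induction, $|G_p|\le C(|s|+\sqrt N)^p$. Since $s/\sqrt N$ has bounded moments, $\mathbb E|X|^n\le C_n\epsilon^n$.

For $0<u\le1$, Chernoff's bound gives

$$\mathbb Q(|m|\ge u)\le2e^{-NI(u)}\le2e^{-\beta_{\rm crit}Nu^p}.$$

Thus $N|m|^p$ has an exponential tail of rate $\beta_{\rm crit}$, and $\mathbb Ee^{b|X|}\le C_b$ for every $b<\beta_{\rm crit}$.

Choose $k$ with $\beta k/(k-1)<\beta_{\rm crit}$. Hölder's inequality with exponents $k$ and $k/(k-1)$ bounds $\mathbb E|X|^ne^{\beta|X|}$ as claimed. It also gives the last statement, because $z\ge1$ by Jensen's inequality and so the teacher density is at most $e^{\beta|X_{\xi^*}|}$. ∎

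## B Concentration of the free entropy

*Proof of Lemma 2.* Let $\langle\cdot\rangle'$ be the Gibbs average on $A$ without example $a$. Adding that example changes $\log Z_A$ by $\Delta=\log\langle e^{\beta X_\xi}\rangle'$. By Jensen's inequality, $|\Delta|\le\log\langle e^{\beta|X_\xi|}\rangle'$. The function $u(\log u)^{2k}$ is increasing and convex on $[1,\infty)$, so

$$\Delta^{2k}e^{|\Delta|}\le\big\langle|\beta X_\xi|^{2k}e^{\beta|X_\xi|}\big\rangle' .$$

Let $\mathbb E_a$ average over $\sigma^a$ only. Under either law, Lemma 1 gives $\mathbb E_a[\Delta^2e^{|\Delta|/k}]\le C\epsilon^2$. For $|\lambda|\le1/k$, the inequality $e^u\le1+u+u^2e^{|u|}$ then yields

$$\mathbb E_ae^{\lambda(\Delta-\mathbb E_a\Delta)}\le e^{-\lambda\mathbb E_a\Delta}\big(1+\lambda\mathbb E_a\Delta+C\lambda^2\epsilon^2\big)\le e^{C\lambda^2\epsilon^2}.$$

Reveal the examples in order. The $a$-th martingale difference of $\log Z_A$ is $d_a=\mathbb E[\Delta-\mathbb E_a\Delta\mid\sigma^1,\dots,\sigma^a]$. By Jensen's inequality,

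$$\mathbb E[e^{\lambda d_a}\mid\sigma^1,\dots,\sigma^{a-1}]\le e^{C\lambda^2\epsilon^2}.$$

Iterating over $a$ and using $M\epsilon^2\le\alpha N$ proves the bound. The tail estimate follows from Markov's inequality with $|\lambda|$ small. ∎

## C Cumulant expansion with a remainder

*Proof of Lemma 3.* For a function $Y$ on the cube, set

$$\rho=\log\langle e^Y\rangle-\langle Y\rangle-\tfrac12\big(\langle Y^2\rangle-\langle Y\rangle^2\big),\qquad V=\langle|Y|^{3k}e^{|Y|}\rangle .$$

We first show that $|\rho|\le CV^{1/k}$.

- Suppose $V\le1$. Then $\langle|Y|\rangle\le1$, so $\langle e^{uY}\rangle\ge e^{-1}$ for $u\in[0,1]$. The third derivative of $u\mapsto\log\langle e^{uY}\rangle$ is the third central moment of $Y$ under the measure tilted by $e^{uY}$. Its absolute value is at most $8\big(\langle|Y|^{3k}e^{uY}\rangle/\langle e^{uY}\rangle\big)^{1/k}\le8(eV)^{1/k}$. Taylor's theorem gives the claim.
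- Suppose $V>1$. Then $|\log\langle e^Y\rangle|\le\log(e+V)\le CV^{1/k}$, while $\langle|Y|\rangle$ and $\langle Y^2\rangle$ are at most $V^{1/k}$.

For $Y=\beta X_\xi$, Lemma 1 gives $\mathbb E_{\mathbb Q}V\le C\epsilon^{3k}$, and hence $\mathbb E|\rho|\le C\epsilon^3$ under both laws. The same bound holds for $Y=W$, since $W(\xi)$ is Gaussian with mean and variance $O(\epsilon^2)$. In all three cases,

$$\mathbb E\log\langle e^Y\rangle=\big\langle\mathbb EY(\xi^1)\big\rangle+\tfrac12\big\langle\mathbb EY(\xi^1)^2-\mathbb EY(\xi^1)Y(\xi^2)\big\rangle+O(\epsilon^3).\tag{16}$$

It remains to insert the first two moments. Note that $\beta^2p!\,\epsilon^2=(t+o(1))N/M$ and $\epsilon^3=o(N/M)$.

For a uniform example, Lemma 1 and (16) give (2). Expanding the exponential and using Lemma 1 also gives $z=1+\frac12\beta^2p!\,\epsilon^2+o(\epsilon^2)$, which proves the statement about $\log z$.

For a teacher example, expand the density $e^{\beta X_{\xi^*}}/z$ to obtain

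$$\mathbb E_{\mathbb P_{\xi^*}}X_\xi=\beta\,\mathbb E_{\mathbb Q}X_\xi X_{\xi^*}+O(\epsilon^3),\qquad \mathbb E_{\mathbb P_{\xi^*}}X_\xi X_{\xi'}=\mathbb E_{\mathbb Q}X_\xi X_{\xi'}+O(\epsilon^3).$$

Here the Taylor remainders are at most $Cv^3e^{\beta v}$, where $v=\max(|X_\xi|,|X_{\xi'}|,|X_{\xi^*}|)$. Their expectation is $O(\epsilon^3)$ by Lemma 1, after bounding the maximum by the sum of the three corresponding terms. This gives (3).

Finally, $\mathbb EW(\xi^1)=\frac{hN}MR_{1*}$ and $\mathbb EW(\xi^1)W(\xi^2)=\frac{hN}MR_{12}+O(\epsilon^4)$, which gives (4). ∎
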